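# The Price of Continuous Policies for Driftless Reinforcement Learning Problems in Continuous Time and Space

Claude

*Autonomous unpublished manuscript*

**Abstract**

Policy iteration for reinforcement learning (RL) in continuous time and space searches over continuous stationary policies. Topology often prevents such policies from stabilizing a system, but RL asks for reward and does not require stability. This paper determines how much reward they must lose over long horizons. We treat driftless environments of dimension at least three whose velocities form a bracket-generating subbundle, with a state reward and an action penalty. On a compact state space, the least worst-case loss per unit of horizon converges, as the discount factor tends to one, to a number that depends only on where equilibria can be placed. If some policy has no equilibrium, which always holds when the inputs are independent, then a smooth stationary policy drives *every* initial state to any prescribed goal. For Lipschitz rewards, one continuous policy then has a loss bounded independently of the discount factor. The convergence result extends to noncompact spaces under a confinement condition, and for subbundles of rank two its hypothesis is also necessary. These are existence results. The policies are in general not Lyapunov stabilizing, and we do not claim that policy iteration finds them.

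*Key words:* reinforcement learning, continuous time and space, continuous feedback, nonholonomic systems, global attractivity, topological obstructions

## 1 Introduction

In a finite Markov decision process, restricting the agent to stationary policies costs nothing. In continuous time and space (CTS), a second restriction is usually added: the policy must be continuous in the state. Lee and Sutton (2017) developed integral policy iteration (IPI) for such policies. They replaced the stability requirements of classical policy iteration by a discounted return and assumed that an optimal continuous policy exists. Recent analyses of the undiscounted iteration likewise work with smooth policies (Ehring, Azmi, and Haasdonk, 2025).

This restriction can be expensive. Under any continuous policy, the pendulum of Lee and Sutton (2017, Section 5) has, at zero velocity, angular accelerations of opposite signs at $\theta=\pi/2$ and $\theta=3\pi/2$. It therefore has an equilibrium below the horizontal, from which it never swings up. On the other hand, the classical impossibility theorems for continuous feedback concern stability, which the RL formulation has dropped. This paper asks *which obstructions survive when only reward matters*, and answers the question in the long-horizon limit for driftless environments on compact state spaces.

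### 1.1 Continuous Policies in CTS

A driftless system with independent inputs, fewer in number than its states, has no smooth stationary stabilizer (Brockett, 1983). On a compact manifold, no continuous feedback makes a point globally asymptotically stable (Bhat and Bernstein, 2000). Further necessary conditions were given by Coron (1990), Orsi, Praly, and Mareels (2003), and Kvalheim and Koditschek (2022).

The general positive results each give up one of four properties, as Table 1 shows. The last row is the one relevant to RL. To our knowledge, no general existence theorem was available for it.

**Table 1.** Feedback laws for controllable driftless systems.

| | Smooth | Stationary | Every initial state | Lyapunov stable |
|---|---|---|---|---|
| Clarke, Ledyaev, Sontag, and Subbotin (1997) | no | yes | yes | yes |
| Coron (1992), on $\mathbb R^n$ | yes | no | yes | yes |
| Rifford (2005) | yes | yes | almost every | yes |
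| Theorem 3, under its hypothesis | yes | yes | yes | no |

As for performance, nearly optimal feedbacks have been built from discontinuous patches (Ancona and Bressan, 2007), and the loss of smooth feedbacks has been bounded under regularity assumptions on the optimal value function (Kunisch and Vásquez-Varas, 2024). We assume no such regularity and measure the loss at the worst initial state.

### 1.2 Contributions and Organization

For the driftless, bracket-generating environments of dimension at least three defined in Section 2, we show the following.

1. On a compact state space, *equilibria are the only obstruction* to reaching an open set from every state with a smooth stationary policy (Theorem 1).
2. Consequently, the long-horizon loss of continuous policies on a compact state space is given exactly by a max–min formula over equilibria (Theorem 2).
3. If some smooth policy has no equilibrium and brings every state into a fixed compact set, then any goal can be made globally attractive by a smooth stationary policy. For Lipschitz rewards that attain their maximum, the loss can be kept bounded in the discount factor. In rank two the hypothesis is necessary for global attractivity (Theorem 3).

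These results are in Section 3, with the two main constructions in the appendices. Section 4 gives two consequences for environments with drift, and Section 5 gives examples.

Several tools are borrowed. Intercepting all orbits by disjoint transversals and modifying the flow near them comes from Wilson (1966). Moving an obstruction into an open set is the idea behind the submersion theorem of Phillips (1967), and the fast oscillations in Appendix B.6 are one-dimensional convex integration (Gromov, 1986). We also use theorems of Krener (1974) and Coron (1994). The new difficulty is that every modification must respect the nonholonomic constraint, for example when there are two inputs and arbitrarily many states.

**Notations and Terminologies.** Smooth means $C^\infty$. The flow of a vector field $Y$ is $e^{\tau Y}$, and $\mathrm{ad}_YV=[Y,V]$. An *orbit* is a maximal forward integral curve. A function is *flat* at a point if its Taylor series there is zero.

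## 2 Preliminaries

The state space $\mathcal X$ is a connected smooth manifold without boundary, of dimension $n\ge3$, with a complete Riemannian metric. The action space $\mathcal U\subseteq\mathbb R^m$ contains a neighborhood of $0$. The environment is

$$\dot X_\tau=F(X_\tau)U_\tau, \tag{1}$$

where the columns $g_1,\dots,g_m$ of $F$ are smooth vector fields. The following is assumed throughout.

**Assumption 1.** The spaces $D_x=\operatorname{Im}F(x)$ have constant dimension $k$, and the $g_i$ together with their iterated Lie brackets span $T_x\mathcal X$ at every $x$.

Necessarily $k\ge2$. We call a smooth section of $D$ a *field*, and a piecewise smooth curve tangent to $D$ *horizontal*. A field $Y$ is produced by the smooth feedback $F^+Y$, where $F^+$ is the pseudoinverse. Multiplying $Y$ by a small positive function puts this feedback in $\mathcal U$ without changing the orbits as sets.

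### 2.1 RL Problem and the Price of Continuity

A *policy* is a continuous map $\pi:\mathcal X\to\mathcal U$ whose trajectories are unique and defined for all $\tau\ge0$. The reward is

$$R(x,u)=R_0(x)-S(u),$$

with $R_0$ and $S$ continuous, $S\ge S(0)=0$, and $\bar R=\sup R_0<\infty$. For $\gamma\in(0,1)$ put $\lambda=-\ln\gamma$, so that the horizon is $1/\lambda$, and let

$$v_\pi(x)=\int_0^\infty e^{-\lambda\tau}R(X_\tau,\pi(X_\tau))\,d\tau,\qquad X_0=x.$$

Let $v_*(x)\le\bar R/\lambda$ be the supremum of the return over all measurable, locally bounded action trajectories. The *price of continuity* is

$$P(\gamma)=\inf_\pi\ \sup_{x\in\mathcal X}\ \big(v_*(x)-v_\pi(x)\big).$$

### 2.2 The Equilibrium Level

For compact $\mathcal X$, define

$$c_D=\sup_Y\ \min\{R_0(x):Y(x)=0\}. \tag{2}$$

Here $Y$ ranges over continuous sections of $D$, and the minimum over the empty set is $\bar R$. This number involves no trajectories. It depends only on $R_0$ and on $D$ as an abstract vector bundle.

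**Proposition 1.** *If $\mathcal X$ is compact, there is $C$ such that $P(\gamma)\ge(\bar R-c_D)/\lambda-C$ for all $\gamma\in(0,1)$.*

**Proof.** By (F1) below, bounded actions lead from every state to a maximizer of $R_0$ in bounded time. The action $0$ then keeps the state there, so $v_*\ge\bar R/\lambda-C$. If $c_D<\bar R$, every policy has an equilibrium $x$ with $R_0(x)\le c_D$, and there $v_\pi(x)\le c_D/\lambda$. If $c_D=\bar R$, the claim is trivial. □

### 2.3 Horizontal Curves

A field $Y$ is *saturated* at $x$ if the vectors $\mathrm{ad}_Y^jg_i(x)$, $j\ge0$, $1\le i\le m$, span $T_x\mathcal X$. We use three published facts, all valid under Assumption 1.

**(F1)** (Chow, 1939.) In a connected open set, any two points are joined by finitely many forward and backward segments of integral curves of any family of local fields that spans $D$ at each point. The horizontal length distance is continuous.

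**(F2)** (Krener, 1974.) If a finite family of fields spans $D$ near $x$, there are arbitrarily small $t_1,\dots,t_n>0$ and members $V_1,\dots,V_n$ of the family for which $(t_1,\dots,t_n)\mapsto e^{t_nV_n}\cdots e^{t_1V_1}x$ has rank $n$. Hence short forward concatenations reach a common nonempty open set from $x$ and from all points near $x$.

**(F3)** (Coron, 1994, Section 1, applied to (1).) On a coordinate domain, consider the smooth feedbacks $u$ for which $Fu$ is nowhere zero. Those for which $Fu$ is saturated at every point are $C^\infty$-dense among them.

Saturation on a compact set is an open condition. Applying (F3) in finitely many charts with cutoffs, we can therefore saturate a field on any compact set on which it has no zeros, by an arbitrarily small perturbation supported near that set.

Every horizontal curve solves (1) for some piecewise smooth actions in $\mathbb R^m$. The same actions, applied from a nearby point, give a horizontal curve with nearby positions and velocities. We call this *transporting* the curve.

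**Lemma 1.**

*(a) Let $\mathcal O\subset D$ be open, with connected fibers. A horizontal curve with velocities in $\mathcal O$ is a uniform limit of smooth such curves with the same initial germ.*

*(b) Let $\alpha:[0,1]\to\mathcal X$ be a smooth immersed horizontal curve. Let $\Gamma$ be a finite union of points and compact smooth arcs, with $\alpha(\tau)\notin\Gamma$ for small $\tau>0$. Then $\alpha$ is a $C^1$-limit of smooth embedded horizontal curves that have the same initial germ and avoid $\Gamma$ for $\tau>0$.*

**Proof.** (a) At a corner $x$, insert a short time interval during which the action moves between its two values inside the connected open set $F(x)^{-1}\mathcal O_x$. Transport the rest of the curve.

(b) Take a partition $0=\tau_0<\dots<\tau_r=1$ so fine that $\alpha((0,\tau_1])$ avoids $\Gamma$, and that every curve close to $\alpha$ in position and velocity is injective on any two adjacent intervals. For $j=1,\dots,r-1$ in turn, let $\Gamma_j$ be the union of $\Gamma$ and the current curve up to $\tau_{j-1}$. By induction, the point at $\tau_j$ is not in $\Gamma_j$.

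The starting points from which the actions of $[\tau_j,\tau_{j+1}]$ meet $\Gamma_j$ lie in a finite union of Lipschitz images of planar sets. They form a null set because $n\ge3$. By (F2), we can reach a point outside this set by inserting at $\tau_j$ an arbitrarily short piece whose actions are arbitrarily close to the current one. Do so, and transport the rest of the curve.

At the end, nonadjacent pieces are disjoint, and all pieces after the first avoid $\Gamma$. These properties survive smoothing the small jumps of the action and reparameterizing. □

## 3 Main Results

### 3.1 Ribbons

Our policies are obtained by diverting a flow along a hypersurface made of horizontal curves that lead to the goal.

**Definition 1.** Let $Y$ be a field with $Y(x_*)\ne0$, and let $B$ be a finite disjoint union of closed $(n-2)$-dimensional cubes. A *ribbon* for $(Y,x_*)$ is a continuous map $\iota:[0,1]\times B\to\mathcal X$, written $\iota(\ell,b)$, such that:

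- **(R1)** $\iota(1,\cdot)=x_*$, and on $[0,1)\times B$ the map $\iota$ is a smooth injective immersion into $\mathcal X\setminus\{x_*\}$, transverse to $Y$;
- **(R2)** $\partial_\ell\iota$ is horizontal and bounded;
- **(R3)** for some $\tau_0>0$, no orbit of $Y$ meets $\operatorname{Im}\iota$ twice within time $\tau_0$.

An orbit *crosses* the ribbon if it meets $\iota((0,1)\times\operatorname{int}B)$ at a positive time.

**Lemma 2 (Diversion).** *Suppose that every orbit of $Y$ from a compact set $K$ crosses a ribbon for $(Y,x_*)$. Then there are a compact set $\mathcal C\ni x_*$, contained in any prescribed neighborhood of $\operatorname{Im}\iota$, a field $Y'$ on $\mathcal X\setminus\{x_*\}$, and $L<\infty$ such that:*

1. *$Y'=Y$ outside $\mathcal C$, and $Y'$ has no zero in $\mathcal C\setminus\{x_*\}$;*
2. *every orbit of $Y'$ from $\mathcal C\setminus\{x_*\}$ leaves $\mathcal C$ or tends to $x_*$ within arc length $L$;*
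3. *every orbit of $Y'$ from $K\setminus\mathcal C$ tends to $x_*$ and has length at most $L$.*

**Proof.** See Appendix A. □

Call a field *confining* if there is a compact set that all of its orbits meet. On a compact $\mathcal X$, every field is confining.

**Proposition 2 (Existence of Ribbons).** *Let $Y_0$ be a field with $Y_0(x_*)\ne0$.*

*(a) Suppose that $\mathcal X$ is compact, that $Y_0$ is transverse to the zero section of $D$, and that $K$ is a compact set containing no zero of $Y_0$. Then there are a field $Y$ with the same zeros as $Y_0$ and a ribbon for $(Y,x_*)$ crossed by every orbit from $K$.*

*(b) Suppose that $Y_0$ is nowhere zero and confining. Then there are a nowhere zero field $Y$ and a ribbon for $(Y,x_*)$ crossed by every orbit.*

**Proof.** See Appendix B. □

### 3.2 Equilibria Are the Only Obstruction

**Theorem 1.** *Let $\mathcal X$ be compact and let $G\subset\mathcal X$ be nonempty and open. The following are equivalent.*

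1. *Some continuous section of $D$ has all of its zeros in $G$.*
2. *Under some smooth policy, every trajectory enters $G$.*

**Proof.** The second statement clearly implies the first. Conversely, approximate the section by a field $Y_0$ that is transverse to the zero section and has all of its zeros in $G$. Choose $x_*\in G$ with $Y_0(x_*)\neq0$. Apply Proposition 2(a) and Lemma 2 with $K=\mathcal X\setminus G$. Every orbit of $Y'$ then meets $G$.

Take a locally finite partition of unity $\{\phi_j\}$ on $\mathcal X\setminus\{x_*\}$ with compact supports. For sufficiently small $\epsilon_j>0$, the series

$$\pi=\sum_j\epsilon_j\phi_jF^+Y' \tag{3}$$

converges with all derivatives on $\mathcal X$ and takes values in $\mathcal U$. It vanishes at $x_*$ and elsewhere has the orbits of $Y'$. □

**Theorem 2 (Price of Continuity).** *If $\mathcal X$ is compact, then*

$$\lim_{\gamma\to1}\ (-\ln\gamma)\,P(\gamma)=\bar R-c_D .$$

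*More precisely, for each $\epsilon>0$ there are a smooth policy $\pi$ and a constant $C_\epsilon$ such that, for all $x$ and all $\gamma\in(0,1)$,*

$$v_*(x)-v_\pi(x)\le(\bar R-c_D+\epsilon)/\lambda+C_\epsilon .$$

**Proof.** By Proposition 1, it suffices to prove the second statement. Fix $c<c'<c''<c_D$ with $c=c_D-\epsilon/2$. By (2) and Theorem 1, there is a field $Y$ all of whose orbits enter $\{R_0>c''\}$. By compactness, orbit segments inside $K=\{R_0\le c''\}$ have length at most some $L$.

For small $\kappa>0$, multiply $Y$ by a smooth positive function so that its speed is at most $\kappa$ everywhere, equals $\kappa$ on $\{R_0\le c\}$, and is at most $\kappa^2$ on $\{R_0\ge c'\}$. Let $\pi$ be the corresponding policy. Choose $d>0$, independent of $\kappa$, no larger than the distance between $\{R_0\ge c''\}$ and $\{R_0\le c'\}$.

Each visit to $K$ spends time at most $L/\kappa$ in $\{R_0\le c\}$. Except for a visit that begins at time $0$, each one that reaches $\{R_0\le c\}$ first spends time at least $d/\kappa^2$ in $\{c'\le R_0\le c''\}$. Up to time $T$, the time spent in $\{R_0\le c\}$ is thus at most $L/\kappa+TL\kappa/d$. Also $\max_xS(\pi(x))\to0$ as $\kappa\to0$. For small $\kappa$, every trajectory therefore satisfies

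$$\int_0^TR\,d\tau\ge(c_D-\epsilon)T-C_\epsilon\qquad\text{for all }T\ge0 .$$

Integrating against $\lambda e^{-\lambda T}dT$ gives $v_\pi\ge(c_D-\epsilon)/\lambda-C_\epsilon$. Since $v_*\le\bar R/\lambda$, the result follows. □

**Remark 1.** An oriented plane bundle has a nowhere zero section exactly when its Euler class vanishes. A unit section over $\{R_0<c\}$, multiplied by $c-R_0$, extends continuously by zero. Hence, for oriented $D$ with $k=2$,

$$c_D=\sup\{c\le\bar R:\ e(D)\text{ restricts to zero on }\{R_0<c\}\}.$$

The price is then determined by the level at which one cohomology class appears in the sublevel sets of the reward.

### 3.3 Global Convergence with Bounded Loss

**Theorem 3.** *Suppose that $D$ has a nowhere zero confining field. This holds in particular if $\mathcal X$ is compact and some $g_i$ never vanishes. Let $x_*\in\mathcal X$ be arbitrary.*

1. *There is a smooth policy under which every trajectory converges to $x_*$.*
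2. *If $R_0(x_*)=\bar R$ and $R_0$, $S$ are locally Lipschitz, there are a policy $\pi$, smooth off $x_*$, and a locally bounded function $C$ such that*
$$v_*(x)-v_\pi(x)\le C(x)\qquad\text{for all }x\in\mathcal X,\ \gamma\in(0,1).$$
*In particular, $\sup_\gamma P(\gamma)<\infty$ if $\mathcal X$ is compact.*

*Conversely, if $k=2$ and statement 1 holds for some $x_*$, then $D$ has a nowhere zero confining field.*

**Proof.** Apply Proposition 2(b), and then Lemma 2 with $K$ a compact neighborhood of the ribbon and $\mathcal C\subset\operatorname{int}K$. An orbit from outside $K$ follows $Y$ until it meets $K\setminus\mathcal C$, which takes a locally bounded time. So every orbit of $Y'$ tends to $x_*$, with length locally bounded on $\mathcal X$. The policy (3) proves statement 1.

For statement 2, let $\varrho$ be smooth and positive off $x_*$, and equal to a small multiple of $\operatorname{dist}(\cdot,x_*)$ near $x_*$. Put $\pi=\varrho F^+Y'/\|Y'\|$ and $\pi(x_*)=0$, with $\varrho$ so small that $\pi$ takes values in $\mathcal U$. The speed is $\varrho$, so $x_*$ is neither reached nor left in finite time. Hence $\pi$ is a policy. On each compact set, $\bar R-R(x,\pi(x))$ is at most a constant times $\varrho(x)$. Orbits from a compact set have bounded length and so stay in a compact set. Therefore

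$$v_*(x)-v_\pi(x)\le\int_0^\infty(\bar R-R)\,d\tau\le\text{const}\int_0^\infty\varrho(X_\tau)\,d\tau, \tag{4}$$

and the last integral is the length of the orbit.

For the converse, $x_*$ is the only zero of $F\pi$. Every map $\mathbb S^{n-1}\to\mathbb S^1$ is null-homotopic for $n\ge3$, so this zero can be removed by changing the field inside a small closed ball. Every orbit of the new field meets that ball. □

**Remark 2.** If $\bar R=0$, then (4) shows that the total return ($\gamma=1$) is finite at every state. So a continuous policy that is admissible in the sense of Lee and Sutton (2017) can exist even when no continuous stabilizing policy does. We do not assert that its value function is $C^1$, as IPI requires.

## 4 Extensions to Environments with Drift

We do not claim the formula of Theorem 2 in the presence of drift. Two of the existence results do carry over when the actions are unconstrained. The first concerns episodic tasks that end in a goal set.

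**Corollary 1.** *Let $\mathcal X$ be compact, $\mathcal U=\mathbb R^m$, and $\dot X_\tau=f_d(X_\tau)+F(X_\tau)U_\tau$, where $f_d$ is any smooth drift. If some continuous section of $D$ has all of its zeros in a nonempty open set $G$, then under some smooth policy every trajectory enters $G$ within a uniformly bounded time.*

**Proof.** Theorem 1 gives a field $Y$ all of whose orbits enter $G$. By compactness they do so within a bounded time, and the same holds for $Y+\epsilon f_d$ with small $\epsilon>0$. Take $\pi=F^+Y/\epsilon$. □

The second concerns mechanical systems actuated through accelerations.

**Corollary 2.** *Let $\mathcal X$ be compact and let $F(q)$ be injective for every $q$. For the system $\dot q=F(q)w$, $\dot w=u\in\mathbb R^m$ and any $x_*\in\mathcal X$, there is a continuous stationary policy, with unique forward trajectories, under which every trajectory converges to $(x_*,0)$.*

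**Proof.** Take the smooth $\pi$ of Theorem 3, put $z=w-\pi(q)$, and let $u=\nabla\pi(q)F(q)w-z/\|z\|^{1/2}$, with the last term zero at $z=0$. Then $\dot z=-z/\|z\|^{1/2}$ has unique forward solutions, which vanish after a finite time. From then on $\dot q=F(q)\pi(q)$. □

## 5 Examples

**Attitude control.** On $SO(3)$, two independent body angular velocities satisfy Assumption 1. Both Brockett's obstruction and that of Bhat and Bernstein apply. Nevertheless, Theorem 3 gives a smooth stationary policy that brings every attitude to the target.

**A planar vehicle.** Let $\dot q=u_1e_\theta$ and $\dot\theta=u_2$ on $\mathbb R^2\times\mathbb S^1$, with $e_\theta=(\cos\theta,\sin\theta)$. The feedback $u=(-q\cdot e_\theta,1)$ has no equilibrium. In the rotating frame it gives $\dot z_1=-z_1+z_2$ and $\dot z_2=-z_1$, so it is confining. Hence a smooth stationary policy parks the vehicle from every position and heading.

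**A positive price.** On $\mathbb S^2\times\mathbb S^1$, let $\dot q=u-(u\cdot q)q$ with $u\in\mathbb R^3$, and $\dot\theta=q_1\dot q_2-q_2\dot q_1$. The curvature $2\,dq_1\wedge dq_2$ vanishes only on the equator, and there to first order, so Assumption 1 holds. Take $R_0=\cos\theta+q_3$. Every section of $D$ vanishes somewhere on the sphere $\{\cos\theta=-1\}$, where $R_0\le0$. Lifting a vector field on $\mathbb S^2$ whose only zero is the north pole shows that $c_D=0$. Thus $P(\gamma)\sim2/\lambda$, although the system is controllable.

**Euclidean state spaces.** A confining flow on $\mathbb R^n$ has an equilibrium (Bhatia and Szegő, 1970). So the hypothesis of Theorem 3 requires some topology, such as an angle among the states. By the converse in Theorem 3, no system (1) on $\mathbb R^n$ with $k=2$ has a smooth policy under which all trajectories converge to one point.

## 6 Conclusions

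For driftless bracket-generating environments on compact manifolds of dimension at least three, we showed that the long-horizon loss of continuous stationary policies is caused by forced equilibria and by nothing else. When no equilibrium is forced, smooth stationary policies reach any goal from every state, and for Lipschitz rewards a continuous policy has bounded loss. The exact price under general drift remains open, as does the question of whether a learning algorithm can find such policies.

## Appendix

## A Proof of Lemma 2

**The modified field.** Write $p=(\ell,b)$. By (R1) and (R3), the map $(s,p)\mapsto e^{sY}\iota(p)$ gives coordinates for $\ell<1$ and uniformly small $s\ge0$. In them $Y=\partial_s$, and their range excludes $x_*$. Project $\partial_\ell$ orthogonally onto $D$ and subtract the $\partial_s$-component. By (R2), this gives a horizontal field $Z=\partial_\ell+e$, where $e$ has only $p$-components and vanishes at $s=0$.

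Given $\epsilon>0$, choose a smooth width $w(\ell)$ with $0<w\le\epsilon(1-\ell)$ and $|w'|\le1$. Take it so small that, for $0\le s\le w(\ell)$, the coordinate norm of $e$ is at most $\epsilon$ and $\|Z\|\le1+\sup\|\partial_\ell\iota\|$. Put $\sigma=s/w$ and $\mathcal C=\{0\le\sigma\le1\}\cup\{x_*\}$.

By compactness, there are $T$ and a compact set $A\subset(0,1)\times\operatorname{int}B$ such that every orbit of $Y$ from $K$ meets $\iota(A)$ at a time in $[1/T,T]$. Choose $\ell_0>0$ and a compact $B_0\subset\operatorname{int}B$ such that $[\ell_0,2]\times B_0$ is a neighborhood of $A$. Let $\chi$ be a smooth cutoff equal to $1$ on that set, with compact support in $(0,3)\times\operatorname{int}B$. Let $\psi\in C_c^\infty((0,1);[0,1])$ attain the value $1$. Neither $\chi$ nor $\psi$ depends on $\epsilon$. In $\mathcal C\setminus\{x_*\}$, set

$$Y'=Y+w^{-1}\psi'(\sigma)\chi(p)\,\big(Z+\sigma\,dw(Z)\,Y\big),$$

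and set $Y'=Y$ elsewhere. This is a smooth horizontal field on $\mathcal X\setminus\{x_*\}$. Since $d\sigma(wY')=1$, statement 1 holds.

**One passage.** Inside $\mathcal C$, the orbits solve

$$dp/d\sigma=\psi'(\sigma)\chi(p)(\partial_\ell+e).$$

As $wY'$ is bounded, passages through $\mathcal C$ have bounded length. They cannot end at the sides, where $\chi=0$. This gives statement 2.

For $e=0$, the solution is $p(\sigma)=e^{\psi(\sigma)\chi\partial_\ell}p(0)$. It returns to $p(0)$ at $\sigma=1$, and it reaches $\ell\ge1+\ell_0$ if $p(0)\in[\ell_0,1)\times B_0$. By Grönwall's inequality, the true solution stays within $O(\epsilon)$ of this one while $\ell<1$. For small $\epsilon$ we obtain two facts.

- An orbit that enters at $p\in[\ell_0,1)\times B_0$ has $\ell\to1$, so it tends to $x_*$.
- An orbit that enters at any $p$ either tends to $x_*$ or leaves along the $Y$-orbit of $\iota(p')$, with $|p'-p|=O(\epsilon)$.

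**All passages.** Consider an orbit from $K\setminus\mathcal C$. Until it tends to $x_*$, it corresponds to an orbit of $Y$ with a jump from $\iota(p)$ to $\iota(p')$ at each meeting with the ribbon. The jumps tend to zero with $\epsilon$, by uniform continuity of $\iota$. By (R3), there are at most $1+(T+1)/\tau_0$ of them up to time $T+1$. For small $\epsilon$, this broken orbit is therefore uniformly close to the unbroken one. By transversality, and because the ribbon is embedded near $\iota(A)$, it meets the ribbon at some $p\in[\ell_0,1)\times B_0$. It then tends to $x_*$. Its total length is bounded, which is statement 3. □

## B Proof of Proposition 2

We first build the end of the ribbon at $x_*$ (B.2) and arrange that it is reachable by curves transverse to the flow (B.3). We then place tiles that intercept all orbits without blocking such curves (B.4). Finally, the hypersurfaces inside the tiles are narrowed to finitely many thin strips, which are led to $x_*$ (B.5, B.6).

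### B.1 Setting

For $k=2$, a smooth horizontal curve that is never tangent to $Y$ stays on one side of $Y$ in $D$, so we must keep track of sides. In this case, let $\tilde{\mathcal X}$ be one connected component of the orientation cover of $D$. Call a horizontal vector $V$ at a point of $\tilde{\mathcal X}$ *$Y$-positive* if $(Y,V)$ is a positively oriented basis. For $k\ge3$, let $\tilde{\mathcal X}=\mathcal X$, and call $V$ $Y$-positive if $Y$ and $V$ are independent.

In both cases, the positive vectors at a point where $Y\neq0$ form a connected open set. A *positive curve* is a horizontal curve in $\tilde{\mathcal X}$ with positive velocities. For $M\subset\mathcal X$, we write $\tilde M$ for its preimage.

A closed set is *$Y$-closed* if it contains every positive curve that starts in it. By transport, the closure $N(x,Y)$ of the set reached from $x$ by positive curves is $Y$-closed. A nonconstant segment of the flow of $\pm Y$ is a limit of positive solutions of $\dot x=\pm Y(x)+\epsilon F(x)u(\tau)$. Hence $Y$-closed sets are invariant under both directions of that flow.

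We fix open sets $W\subset M$, with $x_*\in W$, $\overline W$ compact, and $\tilde M$ connected, as follows.

- In case (a), $M=\{Y_0\ne0\}$. Its complement is a submanifold of codimension $k\ge2$, so $\tilde M$ is connected. Take $W\supset K$ with $\overline W\subset M$.
- In case (b), take $W=M$ so large that every orbit of $Y_0$ enters it, and put $K=\overline M$.

We will change $Y_0$ only on a compact subset of $M$, without creating zeros. In case (b) every orbit then still enters $M$. So in both cases it suffices to intercept the orbits from $K$, and all of these meet $W$ at a positive time.

Near a point where $Y\ne0$, there are coordinates $(s,y)=(s,t,\xi)\in\mathbb R\times\mathbb R\times\mathbb R^{n-2}$ in which $Y=\partial_s$ and $D$ has the frame

$$\partial_s,\qquad\partial_t+\zeta_0\cdot\partial_\xi,\qquad\zeta_1\cdot\partial_\xi,\ \dots,\ \zeta_{k-2}\cdot\partial_\xi .$$

A closed coordinate box of this kind is a *flow box*. We call $s$ the *height* and the $s$-direction *vertical*. Put $\nu=(s,a)\in\mathbb R\times\mathbb R^{k-2}$ and $\zeta(y,\nu)=\zeta_0(s,y)+\sum_ia_i\zeta_i(s,y)$. A curve parameterized by $t$ is horizontal exactly when, for some $a(t)$,

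$$d\xi/dt=\zeta(y,\nu). \tag{B.1}$$

Thus the height acts as a free control. Any smooth feedback $\nu(y)=(s(y),a(y))$ defines a *sheet*, namely the graph of $s(\cdot)$. A sheet is transverse to $Y$ and is foliated by the solutions of (B.1), which we call its *threads*.

### B.2 A Sheet Whose Threads End at the Goal

By (F3), choose a field $Z$ near $x_*$ that is saturated at $x_*$ and $Y_0$-positive on one local lift. Take a small flow box $B_*\subset W$ centered at $x_*$, in which the slice $\{s=0\}$ is tangent to $Z$ and $Z=\partial_t$ on that slice. Choose the frame so that $\partial_t+\zeta_0\cdot\partial_\xi$ is a combination of $Z$ and $\partial_s$. Then $\zeta(y,0)=0$. Let $E(t)=\partial_\nu\zeta((t,0),0)$. Its columns are $\partial_s\zeta_0,\zeta_1,\dots,\zeta_{k-2}$, evaluated on the $t$-axis.

*If $r\in\mathbb R^{n-2}$ and $r^TE(t)$ is flat at $0$, then $r=0$.* To see this, consider the vector fields $V$ for which $r^TV^\xi$, restricted to the $t$-axis, is flat at $0$. They include all sections of $D$. On the axis, $[Z,V]^\xi=\partial_tV^\xi-V^s\,\partial_s\zeta_0$, so this class is invariant under $\mathrm{ad}_Z$. Saturation gives $r=0$.

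Hence, for some $\mu$, the columns of $E(0),E'(0),\dots,E^{(\mu)}(0)$ span $\mathbb R^{n-2}$. Put $N_0=2\mu+1$. Taylor's formula and the equivalence of norms on polynomials of degree at most $\mu$ give, for small $t<0$ and some $c>0$,

$$\mathcal G(t):=\int_t^0|\tau|^{N_0}E(\tau)E(\tau)^T\,d\tau\ \succeq\ c\,|t|^{N_0+2\mu+1}I=c\,|t|^{2N_0}I .$$

For $\|\theta\|<1$, solve (B.1) backward from $\xi(0)=0$ with $\nu(t)=|t|^{N_0}E(t)^T\theta$. Along these solutions, $\partial_\xi\zeta=O(|t|^{N_0})$ and $\partial_\nu\zeta=E(t)+O(|t|^{N_0})$. The variational equation gives, uniformly in $\theta$,

$$\partial_\theta\xi(t)=-\mathcal G(t)+O(|t|^{2N_0+1}).$$

For $-t_0<t<0$ with $t_0$ small, the symmetric part of this matrix is negative definite. So $\theta\mapsto\xi(t)$ is an injective local diffeomorphism of the unit ball.

These curves are therefore the threads of a sheet $\nu_H$ over an open set $H$ in $y$-space. We call this sheet the *horn*. Its threads tend to $x_*$, with bounded velocity, as $t\to0$. Let $O_*\subset\tilde{\mathcal X}$ be the part of $\operatorname{int}B_*$ lying over $H$, on the chosen lift.

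### B.3 Making the Horn Reachable

Put $M'=M\setminus B_*$. The set $\tilde M'$ is connected.

**Claim B.1.** *There is a field $Y_1$, equal to $Y_0$ off a compact subset of $M'$ and without new zeros, such that $O_*$ is reached by a $Y_1$-positive curve from every point over $\overline W$.*

**Proof.** For $k\ge3$, take $Y_1=Y_0$ and apply (F1) in $M$ to the local fields that are nowhere parallel to $Y_0$. This suffices because every orbit from $\overline W$ meets $M$.

Let $k=2$. Every orbit from $\overline W$ meets $M'$. By (F2) and compactness, there are finitely many nonempty open sets $O_i\subset\tilde M'$ such that, for each $x$ over $\overline W$, the set $N(x,Y_0)$ contains one of them. Pick $z_i\in O_i$ with distinct projections. Let $O'\subset\tilde M'$ be a nonempty open set just below $B_*$ whose orbits enter $O_*$.

By (F1) and Lemma 1, there are disjoint embedded horizontal arcs in $M'$ whose lifts lead from the $z_i$ to $O'$, which start as orbits of $Y_0$, and whose velocities never lie in $\mathbb R_{\le0}Y_0$. Let $\Gamma$ be their union. Extend their velocity to a field $V$ near $\Gamma$, with $V=Y_0$ near the $z_i$. Put

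$$Y^\epsilon=(1-\chi_\epsilon)Y_0+\chi_\epsilon V,$$

where $0\le\chi_\epsilon\le1$ is smooth, equals $1$ on $\Gamma$, and is supported within distance $\epsilon$ of $\Gamma$. For small $\epsilon$ this creates no zeros.

Suppose that the claim fails for $Y^\epsilon$ along a sequence $\epsilon\to0$. Then there are points $x_\epsilon$ over $\overline W$ for which $N_\epsilon=N(x_\epsilon,Y^\epsilon)$ misses $O_*$. Pass to a subsequence along which $x_\epsilon\to x$ and $N_\epsilon$ converges, in the sense of Kuratowski, to a closed set $N$. Then $x\in N$, and $N$ misses $O_*$.

We show that $N$ is $Y_0$-closed. By transport, it contains every positive curve that starts in it and avoids $\tilde\Gamma$. By Lemma 1, it therefore contains every positive curve that starts in $N\setminus\tilde\Gamma$. Now let $q\in N\cap\tilde\Gamma$. Since $Y_0$ and $V$ are not opposite, some field near $q$ is positive for both, and hence for every $Y^\epsilon$. A short segment of its orbit from $q$ lies in $N$ and leaves $\tilde\Gamma$ immediately. So $q$ is a limit of points of $N\setminus\tilde\Gamma$, and transport covers the curves that start at $q$.

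Consequently $N\supset O_i$ for some $i$. By (F2) in reversed time, $z_i$ is reached from an open subset of $O_i$ by positive curves that stay where $V=Y_0$. For small $\epsilon$, the set $N_\epsilon$ meets this open subset, so it contains $z_i$. It then contains the whole arc from $z_i$, which is an orbit of $Y^\epsilon$. Thus $N$ meets $O'$, and hence $O_*$. This is a contradiction. □

Choose a compact $K_1\subset W\setminus B_*$ whose interior is met at a positive time by every orbit of $Y_1$ from $K$. By compactness, both this property and the conclusion of Claim B.1 persist under small perturbations. Using (F3), perturb $Y_1$ inside $M'$ to a field $Y$ that is saturated on $K_1$. The field $Y$ is now fixed.

### B.4 Tiles

There are finitely many *disjoint* flow boxes $[0,s_0]\times[-1,1]^{n-1}$ in $K_1$ such that every orbit from $K$ runs, at positive times, from the bottom to the top of one of them, over a point of $(-\frac12,\frac12)^{n-1}$.

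Indeed, by compactness, finitely many slices of flow boxes intercept all these orbits. Treat the slices in turn. The vertical line through any point of a new slice meets the earlier slices in a finite set. So a small cube around that point can be slid vertically by a small amount to miss them. Cover the new slice by the central halves of finitely many such cubes, placed at distinct heights. Finally, thicken all the cubes slightly.

In each box, fix four distinct interior heights $h_0,\dots,h_3$. For small $\rho>0$, the *tiles* are the sets

$$I_j\times[j\rho,(j+3)\rho]\times[-\tfrac34,\tfrac34]^{n-2},\qquad I_j=h_{j\bmod4}+[0,\rho],$$

where $j$ ranges over the integers with $[j\rho,(j+3)\rho]\subset[-\frac34,\frac34]$. They form four layers, each with gaps of width $\rho$ in the $t$-direction. Every vertical line over $(-\frac12,\frac12)^{n-1}$ passes through some tile $j$ with $t\in(j\rho,(j+2)\rho)$.

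**Claim B.2.** *For small $\rho$, from every point over $\overline W$ outside the tiles, some positive curve reaches $O_*$ and avoids the tiles.*

**Proof.** Otherwise, take offending points $x_\rho\to x$ with $\rho\to0$. Let $N$ be a Kuratowski limit of the sets reached from them by positive curves that avoid the tiles. Then $x\in N$, and $N$ misses $O_*$. By transport, $N$ contains every positive curve that starts in it and avoids the slices $\{s=h_l\}$ of the boxes.

Inside a box, $N$ is also invariant under vertical motion. To cross a layer from a point next to a tile, move at constant height with $a=0$ in the positive direction until $t$ lies in a gap. Then cross vertically. This changes $y$ by $O(\rho)$, and the vertical segments can be approximated by positive curves.

By Euler approximation, a positive curve inside a box is a uniform limit of concatenations of vertical segments and positive curves at constant heights other than the $h_l$. So $N$ is $Y$-closed and contains $N(x,Y)$. That set meets $O_*$, which is a contradiction. □

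Fix such a $\rho$. All motions of $\xi$ over a tile in what follows are $O(\rho)$. We also take $\rho$ so small that those starting in $[-\frac23,\frac23]^{n-2}$ stay well inside $[-\frac34,\frac34]^{n-2}$.

### B.5 Exits and Routes

**Exits.** Fix a tile $j$ and let $\mathcal N=\operatorname{int}I_j\times\{\|a\|<1\}$. For each $y$, the set $\zeta(y,\mathcal N)$ lies in no affine hyperplane. Otherwise, a nonzero constant covector in the $y$-variables would annihilate $D$ along a vertical segment. It would then annihilate all $\mathrm{ad}_Y^lg_i=\partial_s^lg_i$ there, contrary to saturation.

The average $\bar\zeta(y)$ of $\zeta(y,\cdot)$ over $\mathcal N$ therefore lies in the interior of the convex hull of $\zeta(y,\mathcal N)$. Over this tile, replace $\xi$ by the coordinates that are constant along $d\xi/dt=\bar\zeta$ and agree with $\xi$ at $t=j\rho$. By compactness, in the new coordinates there is $\beta\in(0,1]$ with

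$$[-\beta,\beta]^{n-2}\subset\operatorname{conv}\zeta(y,\mathcal N)\quad\text{for all }y\text{ over the tile}. \tag{B.2}$$

Put $h=\beta\rho/n$. Define the *checkpoints* $t_i=(j+2+i/n)\rho$ for $i=1,\dots,n-1$, and let $s^+=\max I_j+\rho$. The *exits* of the tile are the points

$$(s^+,t_i,z),\qquad 1\le i\le n-1,\quad z\in h\mathbb Z^{n-2}\cap[-\tfrac23,\tfrac23]^{n-2}.$$

The vertical segment from the tile up to an exit is its *riser*. There are finitely many exits in all. In each box, the sign of $t$ is chosen beforehand so that motion with increasing $t$ is positive on some lift.

**Claim B.3.** *There are smooth embedded horizontal curves, called routes, from the exits to $x_*$ that are nowhere tangent to $Y$ and are disjoint except at $x_*$. They avoid the tiles and meet the risers only at their own starting points. Each begins as a thread of the sheet $\nu=(s^+,0)$ and ends as a thread of the horn.*

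**Proof.** From each exit, follow the stated thread briefly and then a curve given by Claim B.2. By Lemma 1, we may assume that these curves to $O_*$ are smooth and avoid $x_*$. Choose a closed coordinate cube $Q\subset B_*$ around $x_*$ that misses all of them.

From a point of $O_*$ one can *land* on the horn: follow (B.1), and move $\nu$ to $\nu_H(y)$ during a $t$-interval so short that $y$ hardly changes. Land each curve. Then follow the horn slightly past a common level $t_*<0$, chosen after all the landings and so close to $0$ that the horn over $\{t\ge t_*\}$ lies in $\operatorname{int}Q$. Smooth the corners by Lemma 1(a).

Now apply Lemma 1(b) to the curves one at a time, and cut each where its last part reaches $t=t_*$. At each step, $\Gamma$ consists of the risers, the curves already treated, and the vertical segments of $B_*$ through their endpoints. For small perturbations, the resulting curves meet $Q\cap\{t\ge t_*\}$ only at their endpoints. These endpoints lie in $\operatorname{int}Q$, over distinct points of $H$.

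Land once more, smoothly and inside $Q$, so quickly that the $y$-projections stay disjoint. Then follow the horn to $x_*$. □

**Hypersurfaces along the routes.** Consider a route up to a point on the horn. Near each of its points, there are a function $\varphi$ that vanishes on the route with $Y\varphi>0$, and a field that extends the velocity of the route. Near the two ends, take these to be $s-s(y)$ for the given sheet and an extension of its thread field. Both requirements are convex, so a partition of unity joins the local choices.

Near the route, $\{\varphi=0\}$ is then a hypersurface transverse to $Y$. Project the field onto it along $Y$. The result is horizontal, has the route as an integral curve, and agrees with the thread fields at the ends. We call its integral curves threads as well.

It follows that, for small $\delta>0$, every thread starting within $3\delta$ of an exit stays close to the route, enters the horn, and ends at $x_*$. Near $x_*$, these bundles of threads occupy disjoint sets of parameters $\theta$. Away from $x_*$, they lie in thin neighborhoods of disjoint embedded arcs. So for small $\delta$ they are embedded, are disjoint except at $x_*$, and avoid the tiles and small neighborhoods of the other risers. Fix such a $\delta<h/8$. The exits and routes do not depend on $\delta$.

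### B.6 Narrowing the Sheets

It remains to place sheets in each tile so that every intercepted orbit meets a thread leading to an exit. Distances in $\xi$ are now measured in the maximum norm.

**A model motion.** Let $\phi:\mathbb R\to[-1,1]$ be smooth and $2h$-periodic, with zero set $h\mathbb Z$ and with $|\phi|=1$ at distance at least $\delta$ from $h\mathbb Z$. Consider

$$d\xi_l/dt=\beta\phi(\xi_l),\qquad l=1,\dots,n-2. \tag{B.3}$$

Each coordinate is monotone and stays between consecutive lattice points. It is therefore at distance at least $\delta$ from $h\mathbb Z$ during at most one interval, of length less than $h/\beta=\rho/n$. That interval contains at most one checkpoint. There are $n-2$ coordinates and $n-1$ checkpoints. Hence *every solution of (B.3) is within $\delta$ of the lattice at some checkpoint.*

**Realizing the model by sheets.** By (B.2) and a partition of unity, the right side of (B.3) is uniformly approximated by finite sums $\sum_r\omega_r(y)\zeta(y,\nu_r)$, where $\nu_r\in\mathcal N$ and the smooth weights $\omega_r\ge0$ sum to $1$. Let $\nu(y,\vartheta)$ be the step function, $1$-periodic in $\vartheta$, that takes the value $\nu_r$ for a duration $\omega_r(y)$. Mollify it slightly in $\vartheta$. The result is smooth and takes values in a compact subset of the convex set $\mathcal N$.

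By the averaging theorem for ordinary differential equations, the threads of the sheet $\nu(y,t/\epsilon)$ stay within $\delta/4$ of the solutions of (B.3) with the same initial data, once these approximations are fine enough and $\epsilon$ is small.

Make $n-1$ copies of this sheet, raising copy $i$ by $(n-i)\eta$. For small $\eta>0$, the copies are disjoint and lie in the tile, and their threads stay within $\delta/2$ of the solutions of (B.3).

End copy $i$ at $t=t_i$. On a short final interval $[t_i-\epsilon',t_i]$, interpolate its feedback convexly to the constant $(s^+,0)$. For small $\epsilon'$, this moves $\xi$ by less than $\delta/2$. The copies remain disjoint, because copy $i$ lies above the later copies and the earlier ones have already ended.

**The ribbon.** For each exit $(s^+,t_i,z)$, keep those threads of copy $i$ that satisfy $\|\xi(t_i)-z\|\le2\delta$. Follow them backward to $t=j\rho$ and forward along the route to $x_*$. Let $B$ be the disjoint union of these parameter cubes. Parameterize the threads smoothly by $\ell\in[0,1]$, with $\ell$ affine in $t$ near $x_*$. This defines $\iota$.

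Inside a tile, distinct threads are disjoint. The raised parts lie near the risers, with $t\le t_i$, whereas the continuations leave the exits with $t>t_i$. Together with B.5, this shows that $\iota$ is injective for $\ell<1$, so (R1) holds. Condition (R2) follows from B.2. Condition (R3) holds near $x_*$ because the horn is a graph that misses the vertical line through $x_*$. It holds elsewhere by compactness and transversality.

Finally, an orbit from $K$ passes vertically through some tile $j$, over a point $y\in(-\frac12,\frac12)^{n-1}$ with $t\in(j\rho,(j+2)\rho)$. There it meets all $n-1$ copies. The solution of (B.3) from $y$ is within $\delta$ of a lattice point $z$ at some checkpoint $t_i$, and $z\in[-\frac23,\frac23]^{n-2}$ because $\rho$ is small. The thread of copy $i$ over $y$ then satisfies $\|\xi(t_i)-z\|<2\delta$. So the orbit crosses the ribbon. □
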